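# A sharp threshold for disjoint active sets in misspecified logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression is fitted to a binary single index model with a monotone response function. The $p\ge2$ predictors have a density $e^{-W}$ with $\lambda I\le\nabla^2W\le\Lambda I$, where $\kappa=\Lambda/\lambda>1$. We prove that the angle between the true slope and its Kullback-Leibler projection is less than $2\arcsin\{(\kappa-1)/(\kappa+1)\}$. For every $\kappa>1$ we construct one isotropic distribution of this kind, arbitrarily close to the standard normal, on which every direction allowed by the bound occurs for some monotone response function. Hence the true and the projected active sets can be disjoint if and only if $\kappa>3+2\sqrt2$. If the design and the intercept may vary, the threshold is the same for a fixed Cauchy or misclassified logistic response. For the probit response it is finite but strictly larger.

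**Keywords:** misspecification, logistic model, active set, Ruud's condition, log-concave distribution

*AMS Subject Classification:* Primary 62J12, Secondary 60E15

## 1. Introduction

Let $(X,Y)\in R^p\times\{0,1\}$, $p\ge2$, follow the binary model

$$P(Y=1|X=x)=q(\beta_0+x^T\beta),\qquad\beta\ne0,\tag{1}$$

with response function $q:R\to(0,1)$. We call $q$ *monotone* if it is continuous, nondecreasing and not constant. Let $q_L(s)=e^s/(1+e^s)$. A logistic fit estimates the Kullback-Leibler (KL) projection

$$(\beta_0^*,\beta^*)=\operatorname{argmin}_{a,b}E\{\log(1+e^{a+X^Tb})-Y(a+X^Tb)\}.$$

Variable selection based on it therefore aims at $t^*=\{j\ge1:\beta^*_j\ne0\}$ rather than at $t=\{j\ge1:\beta_j\ne0\}$. The intercept is left out of both sets.

If $E(X|X^T\beta)$ is linear, which is Ruud's condition, then $\beta^*$ is proportional to $\beta$ ([15], [11]). See [2] for positivity of the constant and [10] for more general binary models. At the other extreme, Kubkowski and Mielniczuk [9, Theorem 3.7] used normal mixtures concentrated near finitely many points to make $t$ and $t^*$ disjoint. They asked whether a relaxation of Ruud's condition gives approximate proportionality.

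Several approximate results are available. Duan and Li [3] bound the bias of least squares through the nonlinearity of $E(X|X^T\beta)$ and the multiple correlation coefficient. Goldstein and Wei [6] bound the bias of a linear estimator through Stein discrepancies. In high dimensions, Hall and Li [7] obtain near linearity for most directions, and Erdogdu, Bayati and Dicker [4] obtain near proportionality of generalized linear and least squares coefficients. Negative results include the discrete example with label noise in [12] and the sign reversal for a model with two indices in [16]. To our knowledge, the attainable directions of $\beta^*$ have not been determined for any class of designs between the two extremes.

We determine them for the standard class of smooth, strongly log-concave densities with condition number $\kappa>1$. For monotone $q$, a nonempty set $J$ can be the projected active set exactly when

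$$\|\beta_J\|>\frac{6\kappa-\kappa^2-1}{(\kappa+1)^2}\,\|\beta\|,\tag{2}$$

where $\beta_J$ is the restriction of $\beta$ to $J$. Thus the negative result of [9] extends to this class if and only if $\kappa>3+2\sqrt2$. Above the threshold, a single isotropic, nearly normal design produces every pair of nonempty sets $(t,t^*)$. The bound involves neither the dimension nor the strength of the signal.

Our examples that approach the exact constant have rare outcomes or a weak signal. We therefore also prove a lower bound in which $q$ is any fixed non-logistic monotone response and the index has a fixed normal law. It matches the upper bound on the tangent of the half-angle up to a factor independent of $\kappa$.

Section 2 collects the tools. Section 3 contains the bound, the extremal design and the results for fixed response functions. Section 4 gives examples and Section 5 concludes. One proof is deferred to the Appendix.

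## 2. Preliminaries

For $0<\lambda<\Lambda$ let $\mathcal H$ be the set of symmetric matrices with $\lambda I\le H\le\Lambda I$, and let $\mathcal H^\circ$ be its interior. Let $\mathcal D(\lambda,\Lambda)$ consist of the laws with density proportional to $e^{-W}$, where the potential $W$ is $C^2$ and $\nabla^2W(x)\in\mathcal H$ for all $x$. For $\kappa>1$ put $\mathcal D_\kappa=\bigcup_{\lambda>0}\mathcal D(\lambda,\kappa\lambda)$ and

$$\alpha=\alpha(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1},\qquad L=\tan\alpha=\frac{\kappa-1}{2\sqrt\kappa}.$$

We write $\theta=\angle(\beta,\beta^*)$.

The KL projection exists and is unique ([11, Lemma 3.1], [9, Section 2]). It is the solution of the normal equations

$$T(\beta_0^*,\beta^*)=E\{(1,X)Y\},\qquad T(a,b):=E\{(1,X)q_L(a+X^Tb)\}.\tag{3}$$

The map $T$ is the gradient of a function with positive definite Hessian, so it has a continuous inverse on its open range. We use three further standard facts.

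*Marginals.* Orthogonal projection of $X$ on a subspace preserves $\mathcal D(\lambda,\Lambda)$. Indeed, the marginal potential is $C^2$ by dominated convergence. Its Hessian at $y$ is $E(\nabla^2_{yy}W|y)-\operatorname{Var}(\nabla_yW|y)\le\Lambda I$. The lower bound follows by applying Prékopa's theorem [14], that marginals of log-concave functions are log-concave, to $\exp(-W+\lambda\|y\|^2/2)$.

*Linear maps.* Replacing $X$ by $(G^T)^{-1}X$ replaces the slopes by $G\beta$ and $G\beta^*$ and leaves $X^T\beta$ unchanged. The class $\mathcal D_\kappa$ is invariant under orthogonal maps, dilations and translations. Suppose $0<\theta<\pi$, and let $u,w$ be the unit vectors along $\beta,\beta^*$. Let $G$ multiply $u-w$ by $\omega\ge1$ and fix its orthogonal complement. This *stretch* takes $\mathcal D_\kappa$ into $\mathcal D_{\omega^2\kappa}$ and multiplies $\tan(\theta/2)$ by $\omega$.

*Monotone functions.* If $f,g$ are nondecreasing, $f(Z),g(Z)$ are square integrable and $D>0$, then comparison with an independent copy of $Z$ gives

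$$\operatorname{Cov}(f(Z),g(Z))\ge P(Z>D)P(Z<-D)\{f(D)-f(-D)\}\{g(D)-g(-D)\}.\tag{4}$$

In particular, the covariance is positive if $Z$ has support $R$ and neither function is constant.

The first lemma is the geometric form of Kantorovich's inequality (cf. [8, Section 7.4]).

**Lemma 2.1** *Let $\kappa=\Lambda/\lambda$ and $x\ne0$. Then $\angle(x,Hx)\le\alpha$ for all $H\in\mathcal H$. If $\angle(x,y)<\alpha$, then $Hx$ is a positive multiple of $y$ for some $H\in\mathcal H^\circ$.*

*Proof.* Let $\mu=(\Lambda+\lambda)/2$. The vector $Hx$ lies in the closed ball with centre $\mu x$ and radius $(\Lambda-\lambda)\|x\|/2$. This ball subtends the half-angle $\alpha$ at the origin. An interior point $\mu x+z$ equals $Hx$ for $H=\mu I+(\|z\|/\|x\|)Q\in\mathcal H^\circ$, where $Q$ is a symmetric orthogonal matrix taking the direction of $x$ to that of $z$. ■

**Lemma 2.2** *Let $P_X\in\mathcal D(\lambda,\Lambda)$ and $\|u\|=1$. Let $f$ be positive, log-concave and $C^1$, with $f$ and $f'$ growing at most exponentially. The mean $\bar x$ and the mode $x_0$ of the density proportional to $f(u^Tx)e^{-W(x)}$ satisfy*

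$$\|\bar x-x_0\|\le\sqrt{p/\lambda},\qquad\nabla W(x_0)=(f'/f)(u^Tx_0)\,u.$$

*Proof.* The second relation is the first order condition. Write the density as $e^{-\Phi}$ and let $Z$ have this density. Integration by parts and strong convexity give $p=E(Z-x_0)^T\nabla\Phi(Z)\ge\lambda E\|Z-x_0\|^2$. ■

Our designs are Gaussian on wide spherical shells, with different matrices on different shells. The device of changing a matrix slowly in $\log\|x\|$ is familiar from bi-Lipschitz spirals (cf. [5]).

**Lemma 2.3** *Let $H(\ell)$ be a smooth path of symmetric matrices which is constant near $-\infty$. Then $W(x)=\frac12x^TH(\log\|x\|)x$ is smooth and even, and*

$$\|\nabla^2W(x)-H(\ell)\|\le3\|H'(\ell)\|+\|H''(\ell)\|,\qquad\ell=\log\|x\|.$$

*Proof.* With $n=x/\|x\|$, differentiation gives

$$\nabla^2W=H+H'nn^T+nn^TH'+\tfrac12(n^TH'n)(I-2nn^T)+\tfrac12(n^TH''n)nn^T.\qquad■$$

Hence the path can move between any two elements of $\mathcal H^\circ$ while $\nabla^2W$ stays in $\mathcal H$. It suffices to traverse the segment between them slowly enough.

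## 3. Main results

### 3.1. Approximate proportionality

**Theorem 3.1** *If $\kappa>1$, $P_X\in\mathcal D_\kappa$ and $q$ is monotone, then $\beta^*\ne0$ and $\angle(\beta,\beta^*)<2\alpha$.*

The proof replaces the linear regressions in Ruud's condition by Lipschitz ones.

*Proof.* First let $p=2$. Take orthonormal $u,v$ and put $U=u^TX$, $V=v^TX$. Write $x=su+zv$ and define

$$d(x)=v^T\nabla^2W(x)(u+Lv),\qquad g(s)=Ls-E(V|U=s).$$

Lemma 2.1 applied to $v$ gives $d\ge0$. Differentiation under the integral and integration by parts give, respectively,

$$\frac{d}{ds}E(V|U=s)=-\operatorname{Cov}(V,\partial_sW|U=s),\qquad\operatorname{Cov}(V,\partial_zW|U=s)=1.$$

Since $\partial_z(\partial_sW+L\partial_zW)=d$, it follows from (4) that

$$g'(s)=\operatorname{Cov}(V,\partial_sW+L\partial_zW|U=s)\ge0.\tag{5}$$

Let $f$ be nondecreasing and nonconstant, with at most linear growth, and let $c=\operatorname{Cov}(X,f(U))$. By (4), $u^Tc>0$ and

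$$Lu^Tc-v^Tc=\operatorname{Cov}(g(U),f(U))\ge0.\tag{6}$$

Equality in (6) forces $g$ to be constant. Then (4) and (5) force $d\equiv0$.

For general $p$, apply (6) to the marginal on $\operatorname{span}(u,v)$ for every unit $v\perp u$. This yields

$$\angle\big(u,\operatorname{Cov}(X,f(u^TX))\big)\le\alpha.\tag{7}$$

Now let $c=\operatorname{Cov}(X,Y)$. By (3),

$$c=\operatorname{Cov}(X,q(\beta_0+X^T\beta))=\operatorname{Cov}(X,q_L(\beta_0^*+X^T\beta^*)).$$

The first expression is nonzero, so $\beta^*\neq0$. By (7), both slopes are within angle $\alpha$ of $c$. Hence $\theta\le2\alpha$.

Suppose $\theta=2\alpha$. As $0<2\alpha<\pi$, the vector $c$ bisects the angle between the slopes. Pass to the marginal on their plane. Choose coordinates in which $c$ points along $e=(1,0)^T$ and the slopes point along $u_\pm=(\cos\alpha,\pm\sin\alpha)^T$. With $v_\pm=(\sin\alpha,\mp\cos\alpha)^T$, equality holds in (6) for both signs, so the corresponding functions $d_+$ and $d_-$ vanish. However, $u_\pm+Lv_\pm=e/\cos\alpha$, and therefore

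$$d_++d_-=2L\,e^T\nabla^2We>0.\tag{8}$$

This is a contradiction. ■

### 3.2. One design which attains every direction

**Theorem 3.2** *Let $0<\lambda<1<\Lambda$, $\kappa=\Lambda/\lambda$ and $\varepsilon>0$. There is a symmetric law $P_X\in\mathcal D(\lambda,\Lambda)$ with $\operatorname{Var}X=I$, within total variation distance $\varepsilon$ of $\mathcal N(0,I)$, with the following property. For every $\beta_0$ and all nonzero $\beta,w$ with $\angle(\beta,w)<2\alpha$, there is a monotone $q$ for which $\beta^*$ is a positive multiple of $w$. This $q$ can be taken to be a mixture of at most $p+2$ logistic distribution functions.*

*Proof.* *Step 1: the design.* Choose $H_k\in\mathcal H^\circ$ so that every tail of the sequence is dense in $\mathcal H$. By Lemma 2.3 there is a path $H(\ell)$ whose potential has Hessian in $\mathcal H$, which equals $I$ for $\ell\le0$, and which equals $H_k$ on $[\ell_k-k,\ell_k+k]\subset(0,\infty)$, where $\ell_k\to\infty$.

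Fix a smooth $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $N>0$ and symmetric $Q$ with $\|Q\|\le\delta$, let

$$W(x)=\tfrac12x^T\{H(\log\|x\|-N)+\chi(\log\|x\|-N)Q\}x.$$

Since $I\in\mathcal H^\circ$, Lemma 2.3 shows that $\nabla^2W\in\mathcal H$ if $\delta$ is small, whatever the value of $N$.

We have $W(x)=\frac12x^T(I+Q)x$ for $\|x\|\le e^{N-1}$, and $W(x)\ge\lambda\|x\|^2/2$ everywhere. So, as $N\to\infty$, the law tends to $\mathcal N(0,(I+Q)^{-1})$ in total variation and its covariance matrix $\Sigma_{Q,N}$ tends to $(I+Q)^{-1}$. Both limits are uniform in $Q$. For large $N$, the continuous map $Q\mapsto I+Q-\Sigma_{Q,N}^{-1}$ therefore sends the ball $\|Q\|\le\delta$ into itself. At a fixed point, which exists by Brouwer's theorem, $\Sigma_{Q,N}=I$. Taking $\delta$ small and then $N$ large gives the required distance from $\mathcal N(0,I)$. We fix this law.

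*Step 2: attainable class means.* Define

$$m(a,b)=\frac{EXq_L(a+X^Tb)}{Eq_L(a+X^Tb)},\qquad M(b)=\frac{EXe^{X^Tb}}{Ee^{X^Tb}}.$$

By dominated convergence, $m(a,b)\to M(b)$ as $a\to-\infty$. This is the limit which underlies Owen's infinitely imbalanced logistic regression [13].

Let $\rho_k=e^{N+\ell_k}$ and let $u$ be a unit vector. For large $k$, the point $\rho_kH_k^{-1}u$ lies inside the shell on which $W(x)=\frac12x^TH_kx$. It therefore solves $\nabla W=\rho_ku$, and Lemma 2.2 gives

$$\|M(\rho_ku)-\rho_kH_k^{-1}u\|\le\sqrt{p/\lambda}.\tag{9}$$

Take $u=\beta/\|\beta\|$ and put

$$\mathcal K=\{x\ne0:\angle(x,u)<\alpha\},\qquad\mathcal C=\operatorname{conv}\{m(a,\rho u):a\in R,\ \rho>0\}.$$

The closure of $\mathcal C$ contains $0=EX$ and all $M(\rho_ku)$. For $\tau>0$ and large $k$ it thus contains $(\tau/\rho_k)M(\rho_ku)$. By (9) it contains $\tau H^{-1}u$ for every $H\in\mathcal H$, and so, by Lemma 2.1, it contains $\mathcal K$. A convex set in a Euclidean space contains the interior of its closure. Hence $\mathcal K\subseteq\mathcal C$.

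*Step 3: attainable right-hand sides of (3).* Let

$$\mathcal S=\operatorname{conv}\{T(a,\rho u):a\in R,\ \rho>0\}.$$

Its closure contains $0$, and $T(a,b)$ is a positive multiple of $(1,m(a,b))$. So for each $y\in\mathcal C$, the closure contains $\tau(1,y)$ for all small $\tau>0$.

Given $x\in\mathcal K$, apply this to the vertices of a simplex in $\mathcal K$ whose interior $\mathcal O$ contains $x$. For some $\tau_0>0$, the open set

$$\{\tau(1,y):0<\tau<\tau_0,\ y\in\mathcal O\}\tag{10}$$

lies in the closure of $\mathcal S$, and hence in $\mathcal S$.

*Step 4: the response function.* Assume $\|w\|=1$. The vector $u+w$ makes an angle less than $\alpha$ with both $u$ and $w$. By Lemma 2.1, $H^{-1}w\in\mathcal K$ for some $H\in\mathcal H$. By (9) with $w$ in place of $u$, there is a $k$ such that $x=M(\rho_kw)\in\mathcal K$.

For sufficiently negative $a$, the vector $T(a,\rho_kw)$ belongs to the set (10). Carathéodory's theorem writes it as a convex combination

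$$T(a,\rho_kw)=\sum_{i=1}^{p+2}\pi_iT(a_i,r_iu),\qquad r_i>0.$$

Set $q(s)=\sum_i\pi_iq_L\big(a_i+r_i(s-\beta_0)/\|\beta\|\big)$. Under model (1), the right-hand side above is $E\{(1,X)Y\}$. By (3), $(\beta_0^*,\beta^*)=(a,\rho_kw)$. ■

**Corollary 3.3** *Fix $\kappa>1$, $\beta\ne0$ and a nonempty $J\subseteq\{1,\dots,p\}$. There are $P_X\in\mathcal D_\kappa$ and a monotone $q$ with $t^*=J$ if and only if (2) holds. In particular:*

*(i) if $\kappa\le3+2\sqrt2$, then $t\cap t^*\ne\emptyset$ for all such $P_X$ and $q$;*

*(ii) if $\kappa>3+2\sqrt2$, then every pair of nonempty sets $(t,t^*)$ occurs on the design of Theorem 3.2.*

*Proof.* The supremum of $\cos\angle(\beta,w)$ over vectors $w$ with support $J$ is $\|\beta_J\|/\|\beta\|$. Also $\cos2\alpha=(6\kappa-\kappa^2-1)/(\kappa+1)^2$, which for $\kappa>1$ is negative exactly when $\kappa>3+2\sqrt2$. Apply Theorems 3.1 and 3.2. ■

### 3.3. Fixed response functions

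In Theorem 3.2 the response depends on the target direction. We now fix the response and let the design vary. The designs are no longer required to be isotropic.

**Theorem 3.4** *Let $q$ be monotone and suppose that*

$$\lim_{s\to-\infty}\frac{\log q(2s)}{\log q(s)}=1.\tag{11}$$

*For every $\kappa>1$ and all nonzero $\beta,w$ with $\angle(\beta,w)<2\alpha$, there are $P_X\in\mathcal D_\kappa$ and an intercept $\beta_0$ for which $\beta^*$ is a positive multiple of $w$.*

*Proof.* It suffices to show, for every $\kappa>1$, that the supremum of $\theta$ over $\mathcal D_\kappa$ and all $(\beta_0,\beta)$ is $2\alpha(\kappa)$. Indeed, the angle $0$ is attained by the normal law. Any other required angle equals $2\alpha(\kappa')$ with $1<\kappa'<\kappa$. We approach it within $\mathcal D_{\kappa'}$ and then attain it by a stretch with $\omega^2\le\kappa/\kappa'$. An orthogonal map and a dilation give the prescribed $\beta$ and $w$.

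Take unit vectors $u,w$ at any angle less than $2\alpha$, and let $e$ be their unit bisector. By Lemma 2.1 there are $A,B\in\mathcal H^\circ$ such that $Ae$ points along $u$ and $Be$ points along $w$. Lemma 2.3 gives $r>1$ and an even $W$ with Hessian in $\mathcal H$ such that

$$W(x)=\tfrac12x^TBx\quad(\|x\|\le1),\qquad W(x)=\tfrac12x^TAx\quad(\|x\|\ge r).$$

Let $X$ have potential $W_n(x)=n^2W(x/n)$, whose Hessian also lies in $\mathcal H$. Then $EX=0$, and $\Sigma_n=\operatorname{Var}X\to B^{-1}$ as $n\to\infty$. We show that, with $\beta$ pointing along $u$, the direction of $\beta^*$ can be arbitrarily close to $w$.

*Case 1: $q_0=q(-\infty)>0$.* Fix $n$ and use the index $a(u^TX-h)$, where $h\ge nr$. As $a\to\infty$,

$$E\{(1,X)Y\}\to(q_0,0)+\{q(\infty)-q_0\}\,E\big[(1,X)I\{u^TX>h\}\big].$$

On this half-space the density is proportional to that of $\mathcal N(0,A^{-1})$. So $EXI\{u^TX>h\}$ points along $A^{-1}u$, that is, along $e$.

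Let $h\to\infty$, with $a$ growing fast enough. Then $(EY,c)\to(q_0,0)$ and $c/\|c\|\to e$, where $c=\operatorname{Cov}(X,Y)$. Continuity of $T^{-1}$ gives $(\beta_0^*,\beta^*)\to(q_L^{-1}(q_0),0)$. A Taylor expansion in (3) gives

$$c=q_L'(\beta_0^*)\Sigma_n\beta^*+O(\|\beta^*\|^2).$$

Thus the direction of $\beta^*$ tends to that of $\Sigma_n^{-1}e$, which is close to $w$ for large $n$.

*Case 2: $q(-\infty)=0$.* The function $\psi(a)=-\log q(-a)$ is continuous, nondecreasing and unbounded. By (11) and monotonicity, $\psi(\delta a)/\psi(a)\to1$ as $a\to\infty$, for each $\delta>0$.

Put $z_1=2re$, $h=u^Tz_1>0$ and $\gamma_1=W(z_1)$. Since $\nabla W(z_1)$ points along $u$, the point $z_1$ is the unique minimizer of $W$ on $\{u^Tz\ge h\}$. Let $Z=X/n$ and use the index $a(u^TZ-h)$. Given $Y=1$, the density of $Z$ is proportional to

$$k_n(z)=q(a(u^Tz-h))e^{-n^2W(z)}.$$

Suppose $n\to\infty$ and $\psi(a)/n^2\to\gamma\in(0,\infty)$. Define $\Gamma(z)=W(z)+\gamma I\{u^Tz<h\}$. This function has compact sublevel sets and minimum $\min(\gamma,\gamma_1)$. Its set of minimizers is $\{0\}$ if $\gamma<\gamma_1$, $\{z_1\}$ if $\gamma>\gamma_1$, and $\{0,z_1\}$ if $\gamma=\gamma_1$.

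The first factor of $k_n$ is at least $q(-2ha)$ near $0$ and at least $q(0)$ on $\{u^Tz\ge h\}$. Integrating over a small ball at $0$ and a small half-ball at $z_1$ gives

$$\liminf n^{-2}\log\int k_n\ge-\min\Gamma.$$

The same factor is at most $q(-\delta a)$ on $\{u^Tz<h-\delta\}$ and at most $1$ elsewhere. Splitting a closed set $F$ accordingly and letting $\delta\downarrow0$ gives

$$\limsup n^{-2}\log\int_F(1+\|z\|)k_n(z)\,dz\le-\inf_F\Gamma.$$

Hence $E(Z|Y=1)$ approaches the convex hull of the minimizers of $\Gamma$.

For large $n$, choose $a'<a''$ with $\psi(a')=\gamma_1n^2/2$ and $\psi(a'')=2\gamma_1n^2$. The corresponding conditional means tend to $0$ and to $z_1$. By continuity, some $a\in[a',a'']$ gives $\|E(Z|Y=1)\|=1/2$. For this choice, the mean approaches the segment $[0,z_1]$ along every subsequence on which $\psi(a)/n^2$ converges. Therefore $E(Z|Y=1)\to e/2$.

By (3), the density proportional to $q_L(\beta_0^*+x^T\beta^*)e^{-W_n(x)}$ has mean $n(e/2+o(1))$. By Lemma 2.2, its mode is $x_0=n(e/2+o(1))$, and $\beta^*$ points along $\nabla W_n(x_0)=Bx_0$. So its direction tends to $w$. ■

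Theorem 3.1 can be written as $\tan(\theta/2)<L$. The next result shows that this is sharp up to a constant factor for every non-logistic monotone response, with the joint law of $(Y,X^T\beta)$ held fixed.

**Theorem 3.5** *Let $q$ be monotone and not of the form $q_L(a+bs)$. Fix $\beta_0\in R$ and $\sigma>0$. There is $\zeta>0$ such that, for every $\kappa>1$, some $P_X\in\mathcal D_\kappa$ and $\beta$ satisfy $X^T\beta\sim\mathcal N(0,\sigma^2)$ and*

$$\tan\frac\theta2\ge\zeta\,\frac{\kappa-1}{2\sqrt\kappa}.$$

*For sufficiently large $\kappa$, disjoint $t$ and $t^*$ occur in $\mathcal D_\kappa$ with this law of $X^T\beta$.*

*Proof.* Let $Z\sim\mathcal N(0,1)$, and let $(a,\eta)$ be the KL projection of the univariate model $q(\beta_0+\sigma Z)$. By (4), $\eta>0$. The continuous function $r(s)=q(\beta_0+\sigma s)-q_L(a+\eta s)$ is not identically zero. Choose smooth, compactly supported $h_1,h_2$, with $h_2$ odd, such that $Eh_1(Z)r(Z)=EZh_2(Z)=1$.

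For small $|\varepsilon|$, let $X$ have density $1+\varepsilon h_1(x_1)h_2(x_2)$ with respect to $\mathcal N(0,I)$. The Hessian of its potential is $I+O(\varepsilon)$ uniformly, and $X_1\sim\mathcal N(0,1)$. Let $e_1,e_2$ be the first two coordinate vectors and take $\beta=\sigma e_1$. The normal equations are

$$F(\varepsilon,b_0,b):=E_\varepsilon\big[(1,X)\{q(\beta_0+\sigma X_1)-q_L(b_0+X^Tb)\}\big]=0.$$

The function $F$ is smooth. At $(0,a,\eta e_1)$ we have $F=0$ and $\partial_\varepsilon F=(0,e_2)$. At this point the Jacobian in $(b_0,b)$ is negative definite, and $(0,e_2)$ is an eigenvector with eigenvalue $-Eq_L'(a+\eta Z)$. The implicit function theorem gives

$$\beta^*=\eta e_1+\frac{\varepsilon e_2}{Eq_L'(a+\eta Z)}+O(\varepsilon^2).$$

So there are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, we have $P_X\in\mathcal D_{1+C\varepsilon}$ and $\varepsilon/C\le\tan(\theta/2)\le1$.

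Put $\kappa_0=1+C\varepsilon_0$. For $\kappa\le\kappa_0$ take $\varepsilon=(\kappa-1)/C$, which gives $\tan(\theta/2)\ge L/C^2$. For $\kappa>\kappa_0$ take $\varepsilon=\varepsilon_0$ and stretch by $\sqrt{\kappa/\kappa_0}$. Since $L\le\sqrt\kappa$, this gives $\tan(\theta/2)\ge\varepsilon_0L/(C\sqrt{\kappa_0})$.

Finally, a suitable stretch makes $\theta=\pi/2$. An orthogonal map then gives $t=\{1\}$ and $t^*=\{2\}$. ■

Theorem 3.4 does not extend to all non-logistic responses. The following result is proved in the Appendix.

**Proposition 3.6** *For every $\kappa>1$ there is $\delta>0$ such that $\theta\le2\alpha(\kappa)-\delta$ whenever $P_X\in\mathcal D_{\kappa+\delta}$ and $q$ is a distribution function with a positive log-concave density.*

## 4. Examples

*Example* 4.1 (Common responses) Condition (11) holds when $q(-\infty)>0$, and also when $q$ has a power tail at $-\infty$. It therefore covers the truncated probit and Cauchy responses used in [9, Section 5]. It also covers the misclassified logistic response $\tau+(1-2\tau)q_L$ of [1] for every $0<\tau<1/2$, however small. For each of these, disjoint active sets occur in $\mathcal D_\kappa$ exactly when $\kappa>3+2\sqrt2$. For the probit and complementary log-log responses, the threshold is finite by Theorem 3.5 and strictly larger by Proposition 3.6.

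*Example* 4.2 (Normal mixtures) Let $X=Z+\sigma G$, where $\|Z\|\le r<\sigma$ and $G\sim\mathcal N(0,I)$ is independent of $Z$. Then

$$\nabla^2W(x)=\sigma^{-2}I-\sigma^{-4}\operatorname{Var}(Z|X=x),$$

so we may take $\kappa=\sigma^2/(\sigma^2-r^2)$. The counterexample in [9] starts from such a mixture with $\sigma\to0$. By Corollary 3.3, disjointness is impossible for monotone $q$ once $\sigma^2\ge(1+\sqrt2)r^2/2$, and in particular once $\sigma\ge1.1r$.

*Example* 4.3 (Monotonicity is needed) Consider the design of Theorem 3.2, for any $\kappa>1$. The set $\mathcal S$ has an interior point, so some vectors $T(a_i,r_iu)$ form a basis of $R^{p+1}$. For any $w$ and small $\varepsilon>0$,

$$T(0,\varepsilon w)-T(0,0)=\sum_i\gamma_iT(a_i,r_iu)\quad\text{with}\quad\sum_i|\gamma_i|<\tfrac12.$$

The regression function $\frac12+\sum_i\gamma_iq_L(a_i+r_iu^Tx)$ takes values in $(0,1)$ and has projection $(0,\varepsilon w)$. Without monotonicity, every direction therefore occurs.

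*Example* 4.4 (Linear fit) Under Ruud's condition, logistic coefficients can be ranked by means of the linear slope $\beta_{lin}=(\operatorname{Var}X)^{-1}c$, where $c=\operatorname{Cov}(X,Y)$ [9, Remark 3.12]. Since $c=\operatorname{Cov}(X,X^T\beta_{lin})$, the proof of Theorem 3.1 gives $\angle(\beta,\beta_{lin})<2\alpha$ on $\mathcal D_\kappa$ for monotone $q$.

This is sharp even for $q=q_L$. Take the potential $W_n$ from the proof of Theorem 3.4 and $\beta=\rho u$. As $\beta_0\to-\infty$, we have $c/EY\to M(\rho u)$. By Lemma 2.2, $M(\rho u)=\rho A^{-1}u+O(1)$ as $\rho\to\infty$. So the direction of $\beta_{lin}$ approaches that of $\Sigma_n^{-1}e$, which tends to $w$. A stretch as before attains every angle in $(0,2\alpha)$. Thus a linear fit to a correct logistic model can miss every active predictor exactly when $\kappa>3+2\sqrt2$.

## 5. Conclusion

For monotone responses and predictors in $\mathcal D_\kappa$, the attainable directions of the KL projection form exactly the open spherical cap of radius $2\alpha$ about the true direction. This gives a sharp form of the approximate proportionality asked for in [9]. It also shows how far their example of disjoint active sets extends in this class.

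Two constants remain undetermined. One is the exact threshold for the probit response. The other is the best factor $\zeta$ in Theorem 3.5 for a prescribed response and law of the index.

## 6. Appendix

*Proof of Proposition 3.6.* If the claim fails, there is a sequence of such models with $P_X\in\mathcal D_{\kappa+1/n}$ and $\theta_n\to2\alpha(\kappa)\in(0,\pi)$. Project $X$ on the plane of $\beta$ and $\beta^*$, which preserves (3). After a translation and a dilation we may assume $p=2$, $EX=0$ and $I\le\nabla^2W\le(\kappa+1/n)I$.

Below, $C,D,K$ are constants independent of $n$, and $C$ may change from line to line. By Lemma 2.2 the mode of $X$ has norm at most $\sqrt2$. Hence the density lies between $C^{-1}e^{-C\|x\|^2}$ and $Ce^{-\|x\|^2/C}$.

*Step 1: the class means are bounded.* By Prékopa's theorem, $q$ and $1-q$ are log-concave, as are $q_L$ and $1-q_L$. By (3), $\bar x=E(X|Y=1)$ is the same in the true and the fitted model. Lemma 2.2 places $\nabla W(\bar x)$ within distance $C$ of the ray through $\beta$ and of the ray through $\beta^*$. Also $\|\nabla W(\bar x)\|\ge\|\bar x\|-\sqrt2$. If $\bar x$ were unbounded, then $\theta_n\to0$ along a subsequence, which is impossible. The same argument applies to $E(X|Y=0)$, with the opposite rays. Let $D\ge1$ bound the norms of both means.

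*Step 2: the response varies in a bounded interval.* Write either the true or the fitted regression function as $f(U)$, where $U=u^TX$ and $u$ is the unit vector along its slope. Then $f$ is a distribution function with a positive log-concave density. Step 1 gives $E(U-D)f(U)\le0$, so

$$DP(U>2D)f(2D)\le E(U-D)_+f(U)\le E(D-U)_+f(U)\le f(D)E(D-U)_+.$$

Thus $f(2D)\le Kf(D)$ for some $K>1$.

By Prékopa's theorem, the increments $\Delta_j=f((j+1)D)-f(jD)$ form a log-concave sequence. If $\varrho=\Delta_1/\Delta_0>1$, then

$$f(D)=\sum_{j\le0}\Delta_j\le\frac{\Delta_1}{\varrho-1}\le\frac{K-1}{\varrho-1}f(D).$$

Hence in all cases $\varrho\le K$, and $\Delta_j\le K^j\Delta_0$ for $j\ge0$. The same argument for $1-f(-s)$ and $-U$ gives $\Delta_{-1-j}\le K^j\Delta_{-1}$, after enlarging $K$. The Gaussian bound on the density now yields

$$\operatorname{Cov}(U,f(U))=EU\{f(U)-f(0)\}\le C\{f(D)-f(-D)\}.\tag{12}$$

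*Step 3: a quantitative form of (6).* Use the notation from the proof of Theorem 3.1, with $L_n=\tan\alpha(\kappa+1/n)$ in place of $L$ and with $v^Tc\ge0$. For $|s|\le1$, the probabilities $P(\pm V>1|U=s)$ are at least $1/C$. By (4) and (5),

$$g'(s)\ge C^{-1}\int_{-1}^1d(su+zv)\,dz,\qquad|s|\le1.$$

Combining this with (4), (6) and (12), we obtain

$$L_n-\tan\angle(u,c)=\frac{\operatorname{Cov}(g(U),f(U))}{\operatorname{Cov}(U,f(U))}\ge C^{-1}\int_{\|x\|\le1}d(x)\,dx.\tag{13}$$

This holds for both slopes. Since $\theta_n\to2\alpha(\kappa)$, they eventually lie on opposite sides of $c$, at angles tending to $\alpha(\kappa)$. So both left-hand sides of (13) tend to $0$. On the other hand, the calculation in (8) shows that the two functions $d$ add up to at least $2\tan\alpha(\kappa)-o(1)$, uniformly in $x$. This contradicts (13). ■
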